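\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\EE}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Entropy and the Optimal Cost of the Adaptive LQ Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive LQ regulator, with noise-free dynamics and observations in white noise, is considered for an arbitrary prior on a compact class of minimal linear systems without imaginary poles. The optimal cost is shown to be finite for every assignment of initial states in the unit ball if and only if the unstable part of the prior has finite Shannon entropy. Its supremum over these assignments is determined up to constant factors at every horizon $T\ge1$. When the systems are determined by their transfer functions, the asymptotically sharp constants are found. For the worst ensembles, the cost per nat is the square of an optimal $H^\infty$ gain. For unstable ensembles drawn independently from a law with bounded density in the initial state, it is the mean ratio of the LQG cost rate to the sum of the unstable poles. An example disproves Hijab's conjecture on the Bellman equation.
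\end{abstract}

\noindent{\bf AMS classification:} 93E20, 93C40, 60G35, 93B36, 94A17

\section{Introduction}
\label{intro}

The adaptive LQ regulator is the problem of minimizing a quadratic cost for a linear system whose matrices and initial state depend on an unknown regime $\theta$. The controller is given a prior distribution $p$ for $\theta$, and sees an output of the system through white noise. The dynamics are noise-free. An input both moves the state and changes what can be learned about $\theta$, so this is a problem of dual control \cite{F}.

Hijab \cite{H87,H19} treated finitely many regimes. He added the entropy of the terminal posterior to the cost, and solved the modified problem exactly under an algebraic condition, which requires all the optimal feedbacks to factor through the observed output in the same way. He also bounded the cost in terms of the entropy $H(p)$ when a single static output feedback stabilizes every regime. Both hypotheses already fail for $\dot x=x\pm u$ with output $x$. He suggested that his results should persist for continuous priors, and conjectured that the value function is the unique viscosity solution of the Bellman equation.

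Two basic questions remain: for which priors can the cost be made finite, and how large is the optimal cost? We study them for the original cost, with no entropy added. The systems range over any compact class of minimal systems without imaginary poles, and the initial states range over the unit ball. We assume no common stabilizer, no separation between regimes, and no persistence of excitation.

We show that the cost is finite for all initial states exactly when the unstable part of the prior has finite entropy, and that its worst value is comparable to one plus this entropy. In particular, the extension to continuous priors is false.

When the systems are determined by their transfer functions, we also find the cost per nat as the entropy grows. For the worst ensembles it is the square of an optimal $H^\infty$ gain. For unstable ensembles drawn at random from a law with bounded density in the initial state, it is an explicit $H^2$ quantity. The last result solves the dual control problem to leading order for such ensembles.

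The upper bounds start from an idea in \cite{H19}. White noise has infinite energy, but the error of the Bayes estimate of the signal has finite energy, bounded by the entropy. We feed this estimate to a controller designed for disturbances of finite energy. The lower bounds rest on a converse. To hold an unstable mode for a long time, the input must specify its initial value to exponential accuracy. This information passes through the observations, and we show how much must be paid for each nat of it.

Data rate theorems \cite{BMF,NE,TM}, and their counterpart for a prescribed sensor \cite{Li}, show that a known unstable system with a diffuse initial state needs information at a rate equal to the sum of its unstable poles. We use their volume argument. Here the system is unknown, the prior may be discrete, and the quantity to be bounded is the cost. Switching and minimax adaptive controllers \cite{FB,KR,M,R} stabilize a family of systems, and can achieve finite gain against disturbances of finite energy; Lemma \ref{super} is a version of this known fact. The observers of \S\ref{lqr} are special cases of those in \cite{DGKF}. The constructions of \S\ref{worst} and \S\ref{typical} borrow pulse position modulation, random coding, and threshold decoding from information theory \cite{G,PPV}.

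For systems driven by process noise, one studies regret instead of total cost. For $N$ models and an observed state, \cite{MHJ} bounds the regret by a multiple of $\log T+\log N$, under separation and excitation conditions. Partially observed switching control is analyzed in \cite{SJ}, and \cite{Liu} classifies the growth in $T$ of the minimax LQG regret, using pulse tests and a monitor related to ours. Those results concern a different model, and neither contain ours nor follow from them. We know of no earlier work that determines the order of the optimal cost in Hijab's problem for general priors, or either sharp constant.

\section{Overview}
\label{overview}

A {\em system} is a quadruple $s=(A,B,C,G)$ of real matrices of fixed sizes, with state space $\R^n$ and input space $\R^m$. Throughout, $\K$ is a compact set of systems, each of which satisfies
\begin{enumerate}
\item[K1.] $(A,B)$ is controllable, and $(A,C)$ and $(A,G)$ are observable,
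\item[K2.] $A$ has no eigenvalue on the imaginary axis.
\end{enumerate}
Let $\K^+$ be the set of $s\in\K$ for which $A$ is unstable. By K2, both $\K^+$ and $\K\setminus\K^+$ are compact. We write $\|f\|_t^2=\int_0^t|f(r)|^2\,dr$.

A {\em regime} is a pair $(s,x)$ with $s\in\K$ and $|x|\le1$. An {\em ensemble} is a probability $p$ on a standard Borel space $\Theta$, together with a Borel family of regimes $(s_\theta,x_\theta)$. The controller knows the ensemble but not $\theta$. The state, signal, and observations are
\begin{equation}\label{model}
\dot x=A_\theta x+B_\theta u,\quad x(0)=x_\theta,\qquad z=G_\theta x,\qquad y(t)=\int_0^tz(r)\,dr+w(t).
\end{equation}

As in \cite{H19}, a control is a functional $u$ of $y$, progressively measurable for the observation filtration $\Y_t$. It is {\em admissible} if there is a law $P$ for $(\theta,y)$ under which $\theta$ has distribution $p$, $\|u\|_t<\infty$ for finite $t$, and $w$ is a Wiener process for the filtration $\sigma(\theta,\Y_t)$. For $T\le\infty$, the cost and the value function are
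$$
J_T(x,p,u)=\frac12E\left(\|C_\theta x\|_T^2+\|u\|_T^2\right),\qquad U_T(x,p)=\inf_uJ_T(x,p,u).
$$
The argument $x$ stands for the family $(x_\theta)$. We drop $T$ when $T=\infty$, and write $J_T(\theta,u)$ for the cost in the single regime $\theta$.

Let $\ell(\theta)=-\log p(\{\theta\})$, which is infinite off the atoms of $p$, and set
$$
H(p)=\int\ell\,dp,\qquad H_T(p)=\int_{\{s_\theta\in\K^+\}}\min(T,\ell(\theta))\,dp(\theta).
$$
Our first result (Theorem \ref{main}) is that, for a constant $c$ depending only on $\K$,
\begin{equation}\label{order}
\frac1c\left(1+H_T(p)\right)\le\sup_xU_T(x,p)\le c\left(1+H_T(p)\right),\qquad 1\le T\le\infty,
\end{equation}
and that $U(x,p)$ is finite for every $x$ if and only if $H_\infty(p)$ is finite. For example, suppose every system is unstable. Then the middle term of \eqref{order} has order $\min(T,\log N)$ for $N\ge2$ equally likely regimes, and order $T$ for a prior without atoms. It has order $T^{1-\alpha}$ when $p_j$ is proportional to $1/(j\log^{1+\alpha}j)$, $j\ge2$, with $0<\alpha<1$.

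To describe the sharp constants, let $K$ be the positive definite solution of
$$
C^*C+A^*K+KA-KBB^*K=0,
$$
and let $L=B^*K$. Let $\X$ be the unstable subspace of $A$, and define two Gramians on $\X$ by
$$
\inner{W_Gv}{v}=\int_{-\infty}^0|Ge^{At}v|^2\,dt,\qquad \inner{W_Lv}{v}=\int_{-\infty}^0|Le^{At}v|^2\,dt.
$$
With $A$ and $L$ restricted to $\X$, set
\begin{equation}\label{constants}
h(s)=\tr A,\qquad \rho(s)=\frac12\tr\left(LW_G^{-1}L^*\right),\qquad \gamma(s)^2=\max_{v\in\X,\ v\ne0}\frac{\inner{W_Lv}{v}}{\inner{W_Gv}{v}}.
\end{equation}
All three are zero for a stable system. Here $h$ is the sum of the unstable poles, $\rho$ is the stationary cost rate of the LQG compensator, and $\gamma$ is the optimal $H^\infty$ gain from a measurement disturbance to $(Cx,u)$. For the scalar system with $A=a>0$, $B=b$, and $C=G=1$, both $\gamma^2$ and $\rho/h$ equal $(a+\sqrt{a^2+b^2})^2/b^2$.

Call $\K$ {\em identifiable} if any two of its systems with the same transfer function from $u$ to $z$ differ by a change of state coordinates. By K1 this is a condition on $C$ alone, and it holds if $C=QG$ for a fixed matrix $Q$.

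Let $\K$ be identifiable. Our second result (Theorems \ref{hinf} and \ref{ppm}) is that, for $\eps>0$, every countable ensemble has a control with
\begin{equation}\label{pointwise}
J(j,u)\le\left(\gamma(s_j)^2+\eps\right)\log\frac1{p_j}+c_\eps\qquad\text{for all }j,
\end{equation}
where $c_\eps$ depends only on $\K$ and $\eps$. For no system can the coefficient $\gamma^2$ be lowered. Consequently, with the supremum taken over ensembles in $\K$,
\begin{equation}\label{worstcase}
\lim_{H\to\infty}\frac1H\sup\left\{U(x,p):H(p)\le H\right\}=\max_{s\in\K}\gamma(s)^2.
\end{equation}

Call a law $\mu$ on regimes {\em regular with bound $b$} if $\mu\le\nu\times\Leb$ for some measure $\nu$ on $\K$ of mass at most $b<\infty$. Let $\K$ be identifiable, and let $\mu$ be regular and carried by unstable systems. Draw the regimes of a countable ensemble independently from $\mu$, show the ensemble to the controller, and let $\EE$ denote the average over the draw. Our third result (Theorem \ref{htwo}) is
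\begin{equation}\label{typicalcase}
\frac{\EE\,U(x,p)}{H(p)}\longrightarrow\int\frac{\rho(s)}{h(s)}\,d\mu\qquad\text{as }H(p)\to\infty.
\end{equation}
If instead $\mu$ is itself the prior, then $U_T/T\to\int\rho\,d\mu$.

In the exactly solvable case of \cite{H19}, where $L_j=FG_j$ for an isometry $F$, unstable systems have $\gamma=1$ and $\rho=h$. Thus \eqref{worstcase} and \eqref{typicalcase} both recover the coefficient of $H$ in Hijab's function
$$
V_{ce}(x,p)=\frac12\sum_jp_j\inner{K_jx_j}{x_j}+H(p).
$$
In that case, by \cite[\S7]{H19}, $V_{ce}$ is the infimum of $J+E(H(p(\infty)))$, where $p(\infty)$ is the terminal posterior. It also solves the Bellman equation
\begin{equation}\label{bellman}
\begin{split}
-\frac12\sum_{j,k}p_jp_k\inner{z_j-\hat z}{z_k-\hat z}\frac{\partial^2f}{\partial p_j\partial p_k}
&-\sum_j\left(\frac12p_j|C_jx_j|^2+\inner{\nabla_jf}{A_jx_j}\right)\\
&+\frac12\Big|\sum_jB_j^*\nabla_jf\Big|^2=0,
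\end{split}
\end{equation}
where $z_j=G_jx_j$ and $\hat z=\sum p_jz_j$.

An example with two regimes shows how the entropy enters the unmodified cost. Take scalar systems with $A_j=C_j=1$, $B_j=j$, and $G_j=L_j$, for $j=1,2$. Let $0<p_1<1$, and allow arbitrary initial states. Any control of finite cost keeps the state bounded, so
$$
\frac{x_\theta}{B_\theta}=-\int_0^\infty e^{-t}u(t)\,dt.
$$
If $x_2\ne2x_1$, the observations therefore determine $\theta$. Then $H(p(\infty))=0$, and $U=V_{ce}\ge H(p)$. If $x_2=2x_1$, the input $u=-2x_1e^{-t}$ stabilizes both regimes, and $U\le c|x|^2$. So $U$ is discontinuous at $x=0$.

Hijab \cite[\S2]{H19} conjectured that, when some static output feedback stabilizes every regime, $U$ is the unique nonnegative viscosity solution of \eqref{bellman} vanishing at $x=0$. The example satisfies this hypothesis with the feedback $u=-z$. Viscosity solutions in the sense of \cite{CIL} are continuous, so the conjecture is false.

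It remains false if discontinuous solutions are defined through their semicontinuous envelopes. Indeed, let $f=V_{ce}$ for $x\ne0$, and $f(0,p)=0$. The upper envelope of $f$ is the solution $V_{ce}$, and its lower envelope is $f$. At $x=0$ only the last term of \eqref{bellman} survives, so the supersolution inequality holds there for every test function. Thus $f$ is a solution, and $f\ne U$ at small nonzero points of the line $x_2=2x_1$.

\section{Compensators}
\label{lqr}

This section collects the facts about linear systems that we need. Unless stated otherwise, $c$ denotes a positive constant depending only on $\K$, whose value may change from line to line.

If $\dot x=Ax+Bu+f$, the Riccati equation gives
\begin{equation}\label{square}
\|Cx\|_t^2+\|u\|_t^2+\inner{Kx(t)}{x(t)}=\inner{Kx(0)}{x(0)}+\|u+Lx\|_t^2+2\int_0^t\inner{Kx}{f}\,dr.
\end{equation}
Applying this with $u=f=0$ on $(-\infty,0]$ shows that $\inner{W_Lv}{v}\ge\inner{Kv}{v}$ on $\X$. Also $W_G>0$ by observability. So $h$, $\rho$, $\gamma$ are positive on $\K^+$. They are invariant under changes of coordinates, and by K2 they are continuous on $\K$.

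For every $s\in\K$, each solution of $\dot x=Ax+Bu$ satisfies
\begin{equation}\label{detect}
|x(t)|^2+\|x\|_t^2\le c\left(|x(0)|^2+\|u\|_t^2+\min\left(\|Cx\|_t^2,\|Gx\|_t^2\right)\right).
\end{equation}
To see this, choose $M$ with $A-MG$ stable and write $\dot x=(A-MG)x+Bu+MGx$; then do the same with $C$. The resulting constants are locally uniform in $s$, and $\K$ is compact.

A {\em compensator} for $s$ is the linear map from a measurement $\eta$ to an input $u$ given by
\begin{equation}\label{comp}
\dot{\tilde x}=\tilde A\tilde x+Bu+M\eta,\qquad \tilde x(0)=0,\qquad u=-L\tilde x,
\end{equation}
where $\tilde A=A-MG$ is stable. It may be connected to any system of $\K$. When the resulting loop is stable, its {\em gain} is the $L^2$ norm of the map $d\mapsto(Cx,u)$, where $\eta=z+d$ and $x(0)=0$. Its {\em cost rate} is the stationary mean of $(|Cx|^2+|u|^2)/2$ when $\eta\,dt$ is replaced by $dy$.

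\begin{lemma}
\label{observer}
Let $\gamma(s)<\lambda\le\infty$, let $W=W_G-\lambda^{-2}W_L$, and let $M=W^{-1}(G|_\X)^*$. Then $\tilde A$ is stable, and \eqref{comp} stabilizes $s$ with gain at most $\lambda$. If $\lambda=\infty$, the cost rate is $\rho(s)$, and the stationary error $e=x-\tilde x$ satisfies
\begin{equation}\label{stationary}
E|Ge|^2=2h(s),\qquad E|Le|^2=2\rho(s).
\end{equation}
\end{lemma}

\begin{proof}
The range of $M$ lies in $\X$. So $\tilde A$ preserves $\X$, and on $\R^n/\X$ it agrees with $A$, which is stable there. Restrict all maps to $\X$. Then $A^*W+WA=G^*G-\lambda^{-2}L^*L$, hence
\begin{equation}\label{lyap}
\tilde A^*W+W\tilde A=-G^*G-\lambda^{-2}L^*L.
\end{equation}
Since $W>0$ and $(\tilde A,G)$ is observable, $\tilde A$ is stable. As $A-BL$ is stable, so is the loop.

With $\eta=z+d$ and $x(0)=0$, the error stays in $\X$ and satisfies $\dot e=\tilde Ae-Md$. By \eqref{lyap},
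$$
\frac d{dt}\inner{We}{e}=|d|^2-|Ge+d|^2-\lambda^{-2}|Le|^2.
$$
Since $u+Lx=Le$, the bound on the gain follows from \eqref{square}.

If $\lambda=\infty$, then \eqref{lyap} says $\tilde AW^{-1}+W^{-1}\tilde A^*+MM^*=0$. So $de=\tilde Ae\,dt-M\,dw$ has stationary covariance $W_G^{-1}$. This gives \eqref{stationary}, because $\tr(W_G^{-1}G^*G)=2\tr A$. The cost rate follows from \eqref{square}.
\end{proof}

The pseudometric
$$
\Delta(s,s')=\max_{0\le k<2n}\left|GA^kB-G'(A')^kB'\right|
$$
vanishes exactly when $s$ and $s'$ have the same transfer function from $u$ to $z$.

\begin{lemma}
\label{list}
Let $\K$ be identifiable and $\eps>0$. There are $\delta>0$ and a Borel rule assigning to each $\hat s\in\K$ one of finitely many compensators, with the following property. Whenever $\Delta(s,\hat s)\le3\delta$, the compensator assigned to $\hat s$ stabilizes $s$ with gain at most $\gamma(s)+\eps$, and these loops are uniformly exponentially stable. The same is true with the bound on the gain replaced by the bound $\rho(s)+\eps$ on the cost rate.
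\end{lemma}

\begin{proof}
For $s_0\in\K$, take the compensator of Lemma \ref{observer} with $\lambda=\gamma(s_0)+\eps/2$. The systems $s$ that it stabilizes with gain less than $\gamma(s)+\eps$ form an open subset of $\K$. By identifiability this set contains $\{\Delta(\cdot,s_0)=0\}$, so by compactness it contains $\{\Delta(\cdot,s_0)\le2r\}$ for some $r=r(s_0)>0$. Stability is uniform on the latter set, which is compact. Cover $\K$ by finitely many of the sets $\{\Delta(\cdot,s_0)<r\}$, and let $3\delta$ be the least of their radii. For the cost rate, take $\lambda=\infty$.
\end{proof}

The next lemma does not need identifiability. We call the map it provides the {\em supervisor}.

\begin{lemma}
\label{super}
There is a constant $c_0$, depending only on $\K$, with the following property. For each $R_0>0$ there is a causal map $\eta\mapsto u$ such that
$$
\|Cx\|_T^2+\|u\|_T^2\le c_0\left(R_0+|x(0)|^2+\|\eta-z\|_T^2\right)
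$$
for all $s\in\K$, $x(0)\in\R^n$, $T\le\infty$, and locally bounded $\eta$.
\end{lemma}

\begin{proof}
By compactness there are finitely many compensators, say $r$, such that each $s\in\K$ is stabilized by one of them, with uniform constants. Let $R(t)=R_0+\|u\|_t^2+\|\eta\|_t^2$, and let $\sigma_k$, $k\ge0$, be the first time at which $R=\beta^kR_0$. Here $\beta>1$ is chosen below. At time $\sigma_k$, start compensator number $k$ modulo $r$ from the zero state.

Fix $T<\infty$, and let $D=|x(0)|^2+\|\eta-z\|_T^2$. Suppose the compensator started at $\sigma_k\le T$ is the one that stabilizes $s$. Then for $\sigma_k\le t\le\min(\sigma_{k+1},T)$, by \eqref{detect},
$$
R(t)-R(\sigma_k)\le c\left(|x(\sigma_k)|^2+D\right)\le c_1\left(R(\sigma_k)+D\right),
$$
where $c_1$ does not depend on $\beta$. Take $\beta=2+2c_1$. If also $R(\sigma_k)\ge D$, there is no further switch up to time $T$. Since the right compensator occurs once in every $r$ switches, $R(T)\le\beta^{r+1}\max(R_0,D)$. Now apply \eqref{detect}, and let $T\to\infty$ for the infinite horizon.
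\end{proof}

\section{Prediction and Identification}
\label{predict}

We now construct the measurement $\eta$ that will be fed to the compensators, and a test for choosing among them.

A {\em dictionary} is a countable family of regimes $j$ with weights $q_j>0$, $\sum q_j\le1$. It need not contain the true regime. From its own input, the controller can compute the state $x_j(t)$ and signal $z_j(t)$ of each member. The {\em predictor} of the dictionary is
\begin{equation}\label{predictor}
\eta(t)=\frac{\sum_jq_j\Lambda_j(t)z_j(t)}{\sum_jq_j\Lambda_j(t)},\qquad
\Lambda_j(t)=\exp\left(\int_0^t\inner{z_j}{dy}-\frac12\|z_j\|_t^2\right).
\end{equation}

All the controls that we construct are admissible, for a common reason. Since $z_j$ is absolutely continuous, integration by parts defines $\Lambda_j$ for every continuous path $y$. The same is true of a compensator driven by $dy$. Between switches, each closed loop is then an ordinary differential equation with locally Lipschitz right side, in a space of bounded sequences indexed by the dictionary. We have $|\eta|\le c\sup_j|x_j|$, so Gronwall's inequality gives, for each of our controls,
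$$
\sup_{r\le t}|u(r)|\le C_t\Big(1+\sup_{r\le t}|y(r)|\Big),
$$
with $C_t$ deterministic, and there are finitely many switches on $[0,t]$. A drift with this growth satisfies Bene\v s' condition \cite[Corollary 3.5.16]{KS}. So Girsanov's theorem provides the law $P$ in every regime, and the cost over a finite horizon has moments of all orders.

The following inequality is the usual bound for a Bayes mixture \cite{CL,W}. It is a version, valid one regime at a time, of the entropy bound in \cite[\S5]{H19}.

\begin{lemma}
\label{mixture}
For such a control, in every regime, and for every member $j$ of the dictionary,
\begin{equation}\label{oracle}
E\|\eta-z\|_t^2\le2\log\frac1{q_j}+E\|z-z_j\|_t^2.
\end{equation}
If $j$ is the true regime and $\ell=\log(1/q_j)$, then $D=\|\eta-z\|_\infty^2$ satisfies
\begin{equation}\label{moments}
ED\le2\ell,\qquad ED^2\le8(\ell+1)^2.
\end{equation}
\end{lemma}

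\begin{proof}
Normalizing the weights increases them and leaves $\eta$ unchanged, so assume $\sum q_j=1$. The processes $\Lambda_jz_j$ are locally bounded uniformly in $j$. Hence $\Lambda=\sum q_j\Lambda_j$ satisfies $d\Lambda=\Lambda\inner{\eta}{dy}$, and $\log\Lambda(t)=\int_0^t\inner{\eta}{dy}-\|\eta\|_t^2/2$. Substituting $dy=z\,dt+dw$ into $\Lambda\ge q_j\Lambda_j$ gives
$$
\|\eta-z\|_t^2\le2\log\frac1{q_j}+\|z-z_j\|_t^2+2\int_0^t\inner{\eta-z_j}{dw}.
$$
Taking expectations proves \eqref{oracle}. If $z_j=z$, the stochastic integral has second moment at most $2\ell$, so squaring and letting $t\to\infty$ gives $ED^2\le8\ell^2+16\ell$.
\end{proof}

The predictor may also be started at a stopping time $\sigma$, with the integrals in \eqref{predictor} taken from $\sigma$, and with weights known at that time. The lemma then holds conditionally on the past.

\begin{lemma}
\label{net}
For $1\le T<\infty$ and $0<\kappa<1$, there is a set of at most $(e^T/\kappa)^c$ regimes with the following property. For every regime there is a member $j$ such that, for all inputs $u$,
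$$
\|z-z_j\|_t^2\le\kappa\left(1+\|u\|_t^2\right),\qquad t\le T.
$$
\end{lemma}

\begin{proof}
The map $(s,x)\mapsto z\in L^2[0,t]$ has Lipschitz constant at most $e^{cT}(1+\|u\|_t)$, and the regimes form a bounded subset of a euclidean space.
\end{proof}

\begin{lemma}
\label{test}
Let $0<\tau\le1$ and $\delta>0$. There are an input $v$ on $[0,\tau]$ with $|v|\le1$, and a constant $c(\tau,\delta)$, with the following property. Apply $av$ on $[\sigma,\sigma+\tau]$, where $\sigma$ is a stopping time and $a>0$ is known at time $\sigma$. Then the observations on this interval yield an estimate $\hat s\in\K$ such that
$$
P\left(\Delta(\hat s,s)>\delta\mid\text{the past at }\sigma\right)\le c(\tau,\delta)\,a^{-4},
$$
whatever the true system $s\in\K$ and the state $x(\sigma)\in\R^n$.
\end{lemma}

We call this a {\em test of amplitude $a$}, and say it {\em fails} if $\Delta(\hat s,s)>\delta$.

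\begin{proof}
Shift time so that $\sigma=0$. Divide $[0,\tau]$ into equal intervals $I_0,\dots,I_m$. Let $v=0$ on $I_0$, and let $v$ be the $k$-th coordinate vector on $I_k$. Then
$$
y=f_{s,x}+ar_s+w,
$$
where $f_{s,x}$ is the integrated free response from $x=x(0)$, and $r_s$ is the integrated response to $v$ from the zero state.

If $r_s=r_{s'}$, then by analyticity and induction on $k$, the $k$-th columns of the two impulse responses agree, so $\Delta(s,s')=0$. By compactness there is $\delta'>0$ such that $\sup|r_s-r_{s'}|\le\delta'$ implies $\Delta(s,s')\le\delta$.

Any difference $f=f_{s,x}-f_{s',x'}$ solves a monic linear differential equation of order $2n+1$, whose constant coefficients lie in a compact set. No nonzero solution vanishes on $I_0$. So, again by compactness, $\sup_{[0,\tau]}|f|\le c_\tau\sup_{I_0}|f|$.

Let $\beta=\delta'/(3+3c_\tau)$. Let $(\hat s,\hat x)$ be the first term of a fixed dense sequence in $\K\times\R^n$ with $\sup|y-f_{\hat s,\hat x}-ar_{\hat s}|\le2\beta a$, or a fixed default if there is none. If $\sup|w|\le\beta a$, such a term exists, and $f=f_{s,x}-f_{\hat s,\hat x}$ satisfies
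$$
\sup|f+a(r_s-r_{\hat s})|\le3\beta a.
$$
Since $r_s=r_{\hat s}=0$ on $I_0$, we get $\sup|f|\le3c_\tau\beta a$, hence $\sup|r_s-r_{\hat s}|\le\delta'$. Markov's inequality for $\sup|w|^4$ finishes the proof.
\end{proof}

\section{Information}
\label{information}

The estimates of this section apply to every admissible control. Let $\hat z(t)=E(z(t)\mid\Y_t)$, and let $I_T$ be the mutual information between $\theta$ and $\Y_T$. If $J_T<\infty$, then $E\|z\|_T^2<\infty$ by \eqref{detect}, and the formula of Duncan and of Kadota, Zakai, and Ziv \cite{D,KZZ} states that
\begin{equation}\label{duncan}
I_T=\frac12E\|z-\hat z\|_T^2.
\end{equation}

We begin with an obstruction that is present for every choice of initial states. Let $\Pi$ be the projection onto $\X$ along the stable subspace, and set
$$
\zeta=\left(A_\theta,\frac{B_\theta}{|B_\theta|}\right),\qquad \xi=\frac{\Pi_\theta x_\theta}{|B_\theta|}.
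$$
The conditional entropy $H(\xi\mid\zeta)$ is infinite unless the conditional law of $\xi$ is almost surely discrete.

\begin{theorem}
\label{obstruction}
Every ensemble satisfies $H(\xi\mid\zeta)\le c\,(E|x_\theta|^2+U(x,p))$. In particular, $U(x,p)=\infty$ if the initial state is a known nonzero vector, $(A_\theta,B_\theta)$ has a density, and $A_\theta$ is unstable with positive probability.
\end{theorem}

\begin{proof}
Let $J<\infty$. By \eqref{detect} the state is almost surely bounded, so
$$
\Pi_\theta x_\theta=-\int_0^\infty e^{-A_\theta t}\Pi_\theta B_\theta u(t)\,dt.
$$
Thus $\xi$ is a function of $\zeta$ and $y$. Hence $H(\xi\mid\zeta)=I(\xi;y\mid\zeta)\le I_\infty$, and \eqref{duncan} and \eqref{detect} give the bound. In the special case, $\Pi x\ne0$ for almost every unstable $A$, because a fixed $x\ne0$ is a cyclic vector for almost every $A$. Given $\zeta$, the norm $|B_\theta|$ has a density. So with positive probability the conditional law of $\xi$ has no atoms.
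\end{proof}

The next lemma supplies the sharp price of information. If information arrives at the rate $h$, the conditional mean of the state must be close to the Kalman estimate, and then the cost cannot be much below the LQG cost.

\begin{lemma}
\label{price}
Let $s_0\in\K^+$ and $\eps>0$, and write $h_0=h(s_0)$, $\rho_0=\rho(s_0)$. There are $\delta\in(0,h_0)$ and $T_0$ with the following property. If $|s_\theta-s_0|\le\delta$ for all $\theta$, and $T_0\le T<\infty$, then every admissible control with $I_T\ge(h_0-\delta)T$ has $J_T\ge(\rho_0-\eps)T$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$ and $J_T\le\rho_0T$, so that $E(\|x\|_T^2+\|u\|_T^2)\le cT$. Matrices without a subscript are those of $s_0$, and $O$ denotes any quantity bounded in absolute value by $c(\delta T+\sqrt T)$. We have
$$
\dot x=Ax+Bu+f,\qquad z=Gx+g,\qquad E\left(\|f\|_T^2+\|g\|_T^2\right)\le c\delta^2T.
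$$
Let $d\tilde x=(\tilde A\tilde x+Bu)\,dt+M\,dy$, $\tilde x(0)=0$, be the observer of Lemma \ref{observer} with $\lambda=\infty$, driven by the given control. Then $e=x-\tilde x$ satisfies
\begin{equation}\label{error}
de=(\tilde Ae+f-Mg)\,dt-M\,dw.
\end{equation}
The part of $e$ due to $f$, $g$, and $e(0)$ has expected squared norm at most $c(1+\delta^2T)$. By \eqref{stationary} and the Cauchy--Schwarz inequality,
\begin{equation}\label{energies}
E\|Ge\|_t^2=2h_0t+O,\qquad E\|Le\|_t^2=2\rho_0t+O,\qquad t\le T.
\end{equation}

Let $\hat e$ and $\hat g$ be the conditional expectations given $\Y_t$. Since $\tilde x$ is observed, $z-\hat z=G(e-\hat e)+g-\hat g$. So \eqref{duncan} gives
$$
2I_T=E\|Ge\|_T^2-E\|G\hat e\|_T^2+O.
$$
The hypothesis on $I_T$ therefore implies $E\|G\hat e\|_T^2=O$. By \eqref{error}, for $0\le r\le1$,
$$
Ge^{\tilde Ar}\hat e(t)=E\left(G\hat e(t+r)-\int_t^{t+r}Ge^{\tilde A(t+r-t')}(f-Mg)(t')\,dt'\;\Big|\;\Y_t\right).
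$$
Square, take expectations, and integrate over $0\le r\le1$ and $0\le t\le T-1$. Since $(\tilde A,G)$ is observable, Jensen's inequality yields $E\|\hat e\|_{T-1}^2=O$.

As $u+L\tilde x$ is observed,
$$
E|u+Lx|^2\ge E|L(e-\hat e)|^2=E|Le|^2-E|L\hat e|^2.
$$
Choose $t\in[T-1-\sqrt T,\,T-1]$ with $E|x(t)|^2\le c\sqrt T$, and apply \eqref{square} and \eqref{energies} at this time. The integral of $\inner{Kx}{f}$ contributes $O$, and so does replacing $C$ by $C_\theta$. Hence $J_T\ge\rho_0T-c(\delta T+\sqrt T)$. Take $\delta$ small and $T_0$ large.
\end{proof}

It remains to force the information to arrive. When the regimes have different poles, one input can stabilize many of them at once. We show that for random initial states it cannot hold too many of them.

\begin{theorem}
\label{local}
Let $s_0\in\K^+$ and $\eps>0$. There is a neighborhood $V$ of $s_0$ in $\K^+$ such that, for each $b\ge1$, the following hold for all finite $T\ge T_0(s_0,\eps,b)$.
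\begin{enumerate}
\item[(i)] Suppose that $s_\theta\in V$ for all $\theta$, and that under $p$ the law of $(s_\theta,x_\theta)$ is regular with bound $b$. Then $U_T(x,p)\ge(\rho_0-\eps)T$.
\item[(ii)] Suppose $\Theta$ is divided into countably many cells of mass at most $e^{-h_0T}$. Let the regimes $(s_\theta,x_\theta)$, with $s_\theta\in V$, be chosen at random, independently on different cells, so that for each $\theta$ their law is regular with bound $b$. Then $U_T(x,p)\ge(\rho_0-\eps)T$ with probability at least $1-e^{-T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\delta$ from Lemma \ref{price}, and let $h_1=h_0-\delta/2$. Choose $V$ so that $|s-s_0|\le\delta$ and $h(s)\ge h_1$ on $V$.

The map induced by $e^{At}$ on the quotient of $\R^n$ by the stable subspace has determinant $e^{h(s)t}$. Hence
\begin{equation}\label{volume}
\Leb\left\{x:|x|\le1,\ |e^{At}x+x'|\le r\right\}\le c\,r^ne^{-h(s)t},\qquad x'\in\R^n,\ r\ge1.
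\end{equation}
For a deterministic input $u$, let $\alpha(u,r)$ be the $p$-measure of the set of $\theta$ whose state at time $T$ under $u$ has length at most $r$. We claim that
\begin{equation}\label{spread}
\sup_{\|u\|_T\le T}\alpha(u,T)\le\alpha,\qquad\text{where }\alpha=c\,b\,T^{n+2}e^{-h_1T}.
\end{equation}
In case (i), this follows at once from \eqref{volume}.

In case (ii), we show that it holds with the stated probability. Write
$$
x(T)=e^{AT}x(0)+\sum_{k\ge0}A^kBu_k,\qquad u_k=\int_0^T\frac{(T-t)^k}{k!}u(t)\,dt.
$$
If $\|u\|_T\le T$, then $|u_k|\le T^{k+2}/k!$. For a large constant $c_1$, the terms with $k>c_1T$ contribute at most $1/4$, for every system of $\K$. For a large constant $c_2$, two such inputs whose remaining coefficients agree to within $e^{-c_2T}$ give states at distance at most $1$. So there is a set of at most $e^{c_3T^2}$ inputs $u'$, depending only on $\K$ and $T$, such that the left side of \eqref{spread} is at most $\max_{u'}\alpha(u',T+1)$.

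For fixed $u'$, the variable $Z=e^{h_0T}\alpha(u',T+1)$ is a sum over the cells of independent variables with values in $[0,1]$. Thus $\EE e^Z\le e^{2\EE Z}$, and $Z$ exceeds $2\EE Z+(c_3+1)T^2$ with probability at most $e^{-(c_3+1)T^2}$. By \eqref{volume}, $\EE Z\le c\,b\,T^ne^{(h_0-h_1)T}$. A union bound over $u'$ proves the claim.

Now fix an ensemble satisfying \eqref{spread}, and an admissible control with $J_T\le\rho_0T$. Consider the set $S$ of pairs $(\theta,y)$ for which $\|u\|_T\le T$ and $|x(T)|\le T$. By \eqref{detect} and Markov's inequality, $P(S)\ge1-c/T$. Under the product of the marginal laws of $\theta$ and $y$, the input is independent of $\theta$, so $S$ has probability at most $\alpha$. Relative entropy decreases on passing to the partition $\{S,S^c\}$. Therefore, for large $T$,
$$
I_T\ge P(S)\log\frac1\alpha-\log2\ge(h_0-\delta)T,
$$
and Lemma \ref{price} applies.
\end{proof}

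We will apply this theorem to the pieces of a partition of $\Theta$. If $\Theta_a$ are disjoint sets of masses $\pi_a>0$, with conditional priors $p^a$, then conditioning $P$ on $\theta\in\Theta_a$ shows that
\begin{equation}\label{concave}
U_T(x,p)\ge\sum_a\pi_aU_T(x,p^a).
\end{equation}
The entropy lost by conditioning is controlled by the inequality
\begin{equation}\label{gibbs}
\pi\,(k+\log\pi)^+\ge(1-\eps)k\pi-e^{-\eps k},\qquad k\ge0,
\end{equation}
which follows from $\min_{\pi>0}\pi(\eps k+\log\pi)=-e^{-\eps k-1}$.

\section{Stabilizability}
\label{stabiliz}

We can now determine the order of the optimal cost for an arbitrary prior. Identifiability is not assumed in this section.

\begin{theorem}
\label{main}
Let $\K$ be compact and satisfy K1 and K2. There is a constant $c$, depending only on $\K$, such that every ensemble satisfies
\begin{equation}\label{upper}
U(x,p)\le c\left(E|x_\theta|^2+H(p)\right),\qquad U_T(x,p)\le c\left(1+H_T(p)\right),\quad 1\le T\le\infty.
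\end{equation}
Conversely, given $p$, $(s_\theta)$, and $1\le T\le\infty$, there are initial states $|x_\theta|\le1$ with
\begin{equation}\label{lower}
U_T(x,p)\ge\frac1c\left(1+H_T(p)\right).
\end{equation}
In particular, $U(x,p)$ is finite for all initial states in the unit ball if and only if $H_\infty(p)<\infty$.
\end{theorem}

\begin{proof}
If $H(p)<\infty$, the ensemble is countable up to a null set. Use it as the dictionary, with $q=p$, and feed its predictor to the supervisor. By Lemmas \ref{super} and \ref{mixture}, $2J\le c_0(R_0+E|x_\theta|^2+2H(p))$. Letting $R_0\to0$ gives the first bound in \eqref{upper}.

For the second, let $\kappa=1/(2c_0+2)$, and form a dictionary from three parts, each of total weight at most $1/3$. The first consists of the atoms of $p$, with weights $p_j/3$. The second, present when $T<\infty$, is the set of Lemma \ref{net}, with equal weights. The third is a finite set of stable systems, with zero initial states and equal weights. It is chosen so that the operator $u\mapsto z$ of every stable system in $\K$ is within $\sqrt\kappa$, in $L^2$ operator norm, of that of a member, with room to spare. This is possible because the stable systems form a compact set on which this operator is continuous.

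For each $\theta$ for which the right side below is finite, there is then a member $j$ with
$$
\log\frac1{q_j}\le c\left(1+\min(T,\ell(\theta))\,1_{\{s_\theta\in\K^+\}}\right),
$$
and with $\|z-z_j\|_t^2\le c+\kappa\|u\|_t^2$ for $t\le T$. Feed the predictor to the supervisor with $R_0=1$. For finite $t\le T$, Lemmas \ref{super} and \ref{mixture} give
$$
J_t(\theta,u)\le c+c_0\log\frac1{q_j}+c_0\kappa\,J_t(\theta,u).
$$
The last term is finite and $c_0\kappa<1/2$, so it can be absorbed. Let $t\to T$ and integrate over $\theta$.

For \eqref{lower}, take $\eps=\min_{\K^+}\rho/2$ in Theorem \ref{local}. Divide $\K^+$ into finitely many Borel sets $V_i$, each contained in the neighborhood that the theorem gives for some system $s_i$. Write $h_i=h(s_i)$.

On $\{s_\theta\in\K^+\}$, choose a Borel function $k(\theta)$ with values in $\{0,1,\dots\}$ such that
$$
k(\theta)\le\min(T,\ell(\theta)),\qquad \int k\,dp\ge H_T(p)-1.
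$$
Where the minimum is finite, take its integer part. The set where it is infinite has no atoms, so if it has positive mass, we can give $k$ an infinite integral over it.

Let $\Theta_{k,i}=\{k(\theta)=k,\ s_\theta\in V_i\}$ have mass $\pi_{k,i}>0$, and put
$$
T_{k,i}=\frac{(k+\log\pi_{k,i})^+}{\max(1,h_i)}\le T.
$$
Every atom in $\Theta_{k,i}$ has mass at most $e^{-k}$. So $\Theta_{k,i}$ can be divided into countably many cells whose conditional masses are at most $e^{-h_iT_{k,i}}$. Give the cells independent initial states, uniform on the unit ball. By Theorem \ref{local}(ii), some outcome satisfies
$$
U_T(x,p^{k,i})\ge U_{T_{k,i}}(x,p^{k,i})\ge\frac{T_{k,i}}c-c.
$$
(For $T_{k,i}<T_0$ this is trivial.) Fix such an outcome on each $\Theta_{k,i}$, and put $x_\theta=0$ elsewhere. By \eqref{concave}, and \eqref{gibbs} with $\eps=1/2$, we obtain $U_T(x,p)\ge H_T(p)/c-c$.

This proves \eqref{lower} when $H_T(p)$ is large or infinite. Otherwise take $|x_\theta|=1$, for which $U_T\ge1/c$ by the observability of $(A,C)$.
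\end{proof}

\section{Worst Ensembles}
\label{worst}

To reach the sharp constant, we replace the supervisor by a compensator that is nearly optimal for the true system. A test selects it. Since a test of fixed amplitude sometimes fails, the selection is checked each time the energy doubles.

\begin{theorem}
\label{hinf}
Let $\K$ be identifiable and $\eps>0$. There is a constant $c_\eps$, depending only on $\K$ and $\eps$, such that every countable ensemble has an admissible control satisfying \eqref{pointwise}.
\end{theorem}

\begin{proof}
Let $\eta$ be the predictor of the ensemble, with $q=p$. Take $\delta$ and the compensators with bounded gain from Lemma \ref{list}. We choose $\tau$ small and then $R_0\ge1$ large. In this proof $c$ may depend on $\eps$, but not on $R_0$ or the ensemble. Put
$$
R(t)=R_0+\|u\|_t^2+\|\eta\|_t^2.
$$

Test number $k$ occupies $[\sigma_k,\sigma_k+\tau]$, has amplitude $R(\sigma_k)^{1/2}$, and returns $\hat s_k$. Here $\sigma_0=0$, and $\sigma_{k+1}$ is the first time at which $R=2R(\sigma_k+\tau)$. Between tests, apply $u=-L\tilde x$, using the compensator assigned to $\hat s_0$. Its state $\tilde x$ is computed from the whole past of $(u,\eta)$ by the differential equation in \eqref{comp}. If a test returns $\Delta(\hat s_k,\hat s_0)>2\delta$, stop testing, put $\sigma=\sigma_k+\tau$, and from then on feed $\eta$ to the supervisor, with its parameter equal to $1$. If this never happens, put $\sigma=\infty$.

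Fix the true regime $j$, and write $s=s_j$, $\gamma=\gamma(s)$, $\ell=\log(1/p_j)$. Let
$$
d=\eta-z,\qquad D=\|d\|_\infty^2,\qquad Q(t)^2=\|C_jx\|_t^2+\|u\|_t^2.
$$

{\em The tests disturb the loop only slightly.} Before time $\sigma$, the function $g=u+L\tilde x$ vanishes outside the tests. Since $\tilde A$ is stable, $|\tilde x(t)|^2\le cR(t)$, and so $|g(t)|^2\le cR(t)$. Since $R$ doubles between tests, summing a geometric series gives
$$
\|g\|_t^2\le c\tau R(t),\qquad t\le\sigma.
$$
Suppose $\Delta(s,\hat s_0)\le3\delta$. By Lemma \ref{list} and superposition,
$$
Q(t)\le(\gamma+\eps)\|d\|_t+c\left(1+\|g\|_t\right),
$$
while \eqref{detect} gives $R(t)\le c(R_0+Q(t)^2+\|d\|_t^2)$. None of these constants depends on $\tau$. Fix $\tau$ small enough to absorb the terms containing $\sqrt\tau$. Then
\begin{equation}\label{good}
Q(\sigma)^2\le(\gamma+2\eps)^2D+cR_0,\qquad R(\sigma)\le c(R_0+D).
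\end{equation}

{\em Failures are rare.} Let $Z$ be the sum of $R(\sigma_k)$ over the tests that are performed and fail. Since $R(\sigma_k)\ge2^kR_0$, Lemma \ref{test} gives
\begin{equation}\label{failures}
EZ\le\frac c{R_0},\qquad P(Z>0)=P(Z\ge R_0)\le\frac c{R_0^2}.
\end{equation}
If $Z=0$, then $\sigma=\infty$ and \eqref{good} applies.

{\em Failures are not expensive.} We claim that $R(\sigma)\le c(Z+D)$ when $0<Z<\infty$. If $\Delta(s,\hat s_0)\le3\delta$, this follows from \eqref{good}. Otherwise test $0$ fails, and every later test either fails or causes the change to the supervisor. So there is a last test, say number $k$. By \eqref{detect}, $|x(\sigma_k)|^2\le c(R(\sigma_k)+D)$, hence
$$
R(\sigma)\le2R(\sigma_k+\tau)\le c\left(R(\sigma_k)+D\right).
$$
If test $k$ fails, then $R(\sigma_k)\le Z$. If not, test $k-1$ fails, and in the same way $R(\sigma_k)=2R(\sigma_{k-1}+\tau)\le c(Z+D)$. This proves the claim. By \eqref{detect} and Lemma \ref{super}, it follows that $Q(\infty)^2\le c(Z+D)$ on $\{Z>0\}$.

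Altogether,
$$
Q(\infty)^2\le(\gamma+2\eps)^2D+cR_0+cZ+cD\,1_{\{Z>0\}}.
$$
By \eqref{moments}, \eqref{failures}, and the Cauchy--Schwarz inequality,
$$
J(j,u)\le(\gamma+2\eps)^2\ell+cR_0+\frac c{R_0}(\ell+1).
$$
Take $R_0$ large. Since $\gamma$ is bounded on $\K$, the theorem follows after renaming $\eps$.
\end{proof}

The constant is attained by regimes that become visible one after another, each remaining undetected until it has grown large.

\begin{theorem}
\label{ppm}
Let $s\in\K^+$ and $\eps>0$. For all large $N$, there is an ensemble of $N$ equally likely regimes, all with the system $s$, such that $U(x,p)\ge(\gamma(s)^2-\eps)\log N$.
\end{theorem}

\begin{proof}
Let $0<\beta<1/2$. Choose $v\in\X$ attaining the maximum in \eqref{constants}, scaled so that $\inner{W_Gv}{v}=2(1-2\beta)\log N$. Put
$$
x_j=e^{-jNA}v,\qquad j=1,\dots,N.
$$
These lie in the unit ball for large $N$. The differences $x_k(t)-x_j(t)=e^{At}(x_k-x_j)$ do not depend on the control. For $k>j$, the function $e^{At}x_k$ is exponentially small in $N$ on $[0,jN]$, both uniformly and in $L^2$.

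Take a control of finite cost. Fix $j\le(1-\beta)N$ and $t\in[(j-1)N,jN]$. Let $p_k(t)$ be the posterior probabilities, let $r(t)=\sum_{k>j}p_k(t)$, and let $\bar x(t)$ be the posterior mean of the state given $\theta>j$. Then
\begin{equation}\label{twopoint}
E\left(|u+Lx|^2\mid\Y_t\right)\ge p_j|u+Lx_j|^2+r|u+L\bar x|^2\ge\frac{p_jr}{p_j+r}\left|L(x_j-\bar x)\right|^2,
\end{equation}
with every quantity evaluated at time $t$. Up to an exponentially small error, $x_j(t)-\bar x(t)$ equals $e^{A(t-jN)}v$.

Given $\theta=j$, Bayes' rule \cite[\S5]{H19} and the convexity of the exponential give
$$
\frac{r(t)}{p_j(t)}=\sum_{k>j}\exp\left(\int_0^t\inner{z_k-z_j}{dw}-\frac12\|z_k-z_j\|_t^2\right)\ge\beta N^\beta e^Z.
$$
Here we used $\|z_k-z_j\|_t^2\le2(1-\beta)\log N$ for large $N$, and $Z$ is the average of the stochastic integrals. It is a centered Gaussian variable of variance at most $2\log N$. So $r(t)/p_j(t)\to\infty$ in probability given $\theta=j$, uniformly in $j$ and $t$. Therefore
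$$
E\left(\frac{p_j(t)r(t)}{p_j(t)+r(t)}\right)=\frac1NE\left(\frac{r(t)}{p_j(t)+r(t)}\;\Big|\;\theta=j\right)=\frac{1-o(1)}N.
$$

By \eqref{detect} the state is square integrable, so \eqref{square} gives $2J\ge E\|u+Lx\|_\infty^2$. Integrating \eqref{twopoint} over $t$ and summing over $j$, we get
$$
J\ge\frac{1-\beta-o(1)}2\inner{W_Lv}{v}=(1-\beta-o(1))(1-2\beta)\,\gamma(s)^2\log N.
$$
The term $o(1)$ does not depend on the control. Take $\beta$ small.
\end{proof}

Theorems \ref{hinf} and \ref{ppm} together give \eqref{worstcase}. They also confirm that $\gamma(s)$ is the optimal $H^\infty$ gain. Lemma \ref{observer} achieves every larger value. A stabilizing linear controller with a smaller gain, fed with the predictor, would contradict Theorem \ref{ppm} by \eqref{moments}.

\section{Typical Ensembles}
\label{typical}

For a random ensemble, a nearly optimal control is to run the LQG compensator until a single regime accounts for the data. Information arrives at the rate $h$ and cost accrues at the rate $\rho$, so each nat costs $\rho/h$.

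\begin{theorem}
\label{htwo}
Let $\K$ be identifiable, and let $\mu$ be a regular law on regimes, carried by unstable systems. Put $\chi=\int(\rho/h)\,d\mu$.
\begin{enumerate}
\item[(i)] Let $p$ be a probability on a countable set, and draw the regimes $(s_j,x_j)$ independently from $\mu$. For each $\eps\in(0,\chi)$ there is a constant $c_\eps$, independent of $p$, such that
$$
(\chi-\eps)H(p)-c_\eps\le\EE\,U(x,p)\le(\chi+\eps)H(p)+c_\eps.
$$
If $p$ is uniform on $N$ points, then $U(x,p)/\log N\to\chi$ in probability.
\item[(ii)] If the prior is $\mu$ itself, then $U_T/T\to\int\rho\,d\mu$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

The proof compares $U$ from above and below with measurable functions of the draw, so $\EE$ may be read as an inner or an outer expectation.

\begin{proof}
We prove the bounds with $\eps$ multiplied by a constant depending only on $\K$, for small $\eps$. The letter $C$ denotes constants that may depend on $\K$, $\mu$, and all the parameters chosen below, but not on $p$, $T$, or the true regime.

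{\em Lower bounds.} Divide $\K^+$ into finitely many Borel sets $V_i$, each contained in the neighborhood that Theorem \ref{local} gives for some system $s_i$. Take them so small that $\rho$ and $h$ differ on $V_i$ from $\rho_i=\rho(s_i)$ and $h_i=h(s_i)$ by at most $\eps$. Let $\mu_i=\mu(s\in V_i)$, and discard the sets with $\mu_i=0$. The laws $\mu(\cdot\mid s\in V_i)$ are regular. So the lower bound in (ii) follows from \eqref{concave} and Theorem \ref{local}(i).

For (i), condition on which $V_i$ contains each $s_j$. Let $\Theta_{k,i}=\{j:\lfloor\ell(j)\rfloor=k,\ s_j\in V_i\}$ have mass $\pi_{k,i}$. Its regimes are conditionally independent with law $\mu(\cdot\mid s\in V_i)$. Apply Theorem \ref{local}(ii), with single points as cells, at the horizon
$$
T_{k,i}=\frac{(k+\log\pi_{k,i})^+}{h_i}.
$$
The conditional mean of $U(x,p^{k,i})$ is at least $(\rho_i-\eps)T_{k,i}-C$. Since $\EE\pi_{k,i}=\mu_i\,p(\lfloor\ell\rfloor=k)$, \eqref{concave} and \eqref{gibbs} give
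$$
\EE\,U(x,p)\ge(1-\eps)\sum_i\mu_i\frac{\rho_i-\eps}{h_i}\,H(p)-C.
$$
For uniform $p$ there is only one value of $k$, and $\pi_{k,i}\to\mu_i$ in probability. So the same lower bound holds for $U$ itself with probability tending to one. Together with the upper bound in mean, this will give convergence in probability.

{\em The control for (i).} Take $\delta$ and the compensators with bounded cost rate from Lemma \ref{list}. We choose a large amplitude $a$, and then a large integer $k_0$. From here on, $c$ may depend on $\eps$ and $\mu$, but not on $a$ or $k_0$.

Run a test of amplitude $a$ on $[0,1]$, and let $\Gamma$ be the event that it does not fail. From time $1$, run the compensator assigned to $\hat s$, driven by $dy$. We call this control, continued forever, the {\em basic control}. It does not depend on the ensemble. With $\tilde x=0$ on $[0,1]$, and with suprema over $k-1\le t\le k$, set
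$$
Q_k=\sup\left(|u(t)|^2+|\tilde x(t)|^2+|y(t)-y(k-1)|^2\right),\qquad \omega_k=\sup|w(t)-w(k-1)|^2.
$$
The $Q_k$ are observed. The $\omega_k$ are independent and identically distributed, with exponential tails. The observability of $(A,G)$ and the linearity of the loop give
\begin{equation}\label{step}
\sup_{k-1\le t\le k}|x(t)|^2\le c(Q_k+\omega_k),\qquad Q_{k+1}\le c(Q_k+\omega_k+\omega_{k+1}).
\end{equation}

On $\Gamma$ the loop is exponentially stable, so $\sum_{l\le k}Q_l\le c\,(a^2+\sum_{l\le k}\omega_l)$. Say there is an {\em alarm} at time $k$ if $\sum_{l\le k}Q_l>c_1k$. By the law of large numbers, we can fix $c_1$, independent of $a$, so that
\begin{equation}\label{alarm}
P\left(\Gamma,\text{ and an alarm at some }k\ge k_0\right)\to0\qquad\text{as }k_0\to\infty,
\end{equation}
uniformly in the true regime.

Call an index $j$ a {\em candidate} at time $k$ if
$$
\ell(j)\le(1-\eps)h(s_j)\,k\qquad\text{and}\qquad|x_j(k)|\le k.
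$$
Follow the basic control until the first integer $\sigma\ge k_0$ at which there is an alarm or a candidate. Let $j^*$ be the least candidate, or a fixed index if there is none. At time $\sigma$, start the predictor of the ensemble with weights $(p+\delta_{j^*})/2$, and feed it to the supervisor with $R_0=1$.

Fix the true index $j$ and its regime. In the next two steps, probabilities refer to the noise and to the draw of the other regimes.

{\em The guess $j^*$ is usually right.} The input produced by the basic control is independent of the regimes $j'\ne j$. By regularity and \eqref{volume}, the probability that $j'$ is a candidate at time $k$ under this input is at most
$$
c\,k^n\int1_{\{\ell(j')\le(1-\eps)h(s)k\}}\,e^{-h(s)k}\,d\nu(s)\le c\,k^np_{j'}\,e^{-\eps h_-k}.
$$
Here $\nu$ is restricted to $\K^+$, and $h_-=\min_{\K^+}h>0$. The right side is summable over $j'$ and $k$. By Lemma \ref{test} and \eqref{alarm}, for $a$ and then $k_0$ large,
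\begin{equation}\label{guess}
P(j^*\ne j)\le\eps.
\end{equation}

{\em The cost before time $\sigma$.} Let
$$
k_j=k_0+\left\lceil\frac{\ell(j)}{(1-\eps)h(s_j)}\right\rceil.
$$
If $k_j\le k<\sigma$, then at time $k$ there is no alarm and $j$ is not a candidate. By \eqref{step}, $k^2<|x(k)|^2\le c(c_1k+\omega_k)$, which forces $\omega_k\ge k$ once $k_0$ is large. Hence the mean of $\sigma$, given the past at time $1$, is at most $k_j+c$. Put
$$
\Phi=\frac12\left(\|C_jx\|_\sigma^2+\|u\|_\sigma^2\right)+c_0|x(\sigma)|^2.
$$

If $\sigma>k_0$, there is no alarm at time $\sigma-1$. So in all cases \eqref{step} gives
$$
\Phi\le c\Big(\sum_{k\le k_0}Q_k+\sigma+\sum_{k\le\sigma}\omega_k\Big).
$$
By Wald's identity, $E(\Phi;\Gamma^c)\le C+c\,P(\Gamma^c)k_j$. For large $a$, this is at most $C+\eps k_j$.

On $\Gamma$, the basic control has expected cost at most $(\rho(s_j)+\eps)k_j+C$ up to time $k_j$, and every moment of its state and input is bounded in time. A later interval $[k,k+1]$ contributes to $\Phi$ only if $\omega_k\ge k$. By the Cauchy--Schwarz inequality, these intervals contribute at most $C$ in total. Also
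$$
c_0|x(\sigma)|^2\le\eps\sigma+\sum_k\left(c_0|x(k)|^2-\eps k\right)^+,
$$
where the sum refers to the basic control and has mean at most $C$ on $\Gamma$. Combining these bounds,
\begin{equation}\label{before}
E\Phi\le(\rho(s_j)+3\eps)k_j+C.
\end{equation}

{\em Conclusion of (i).} By Lemmas \ref{super} and \ref{mixture}, the expected cost after time $\sigma$ is at most
$$
c_0\,E\left(1+|x(\sigma)|^2+\log2+\ell(j)\,1_{\{j^*\ne j\}}\right).
$$
By \eqref{guess} and \eqref{before}, the total expected cost in regime $j$ is at most
$$
\left(\frac{\rho(s_j)+3\eps}{(1-\eps)h(s_j)}+c_0\eps\right)\ell(j)+C.
$$
Average over $(s_j,x_j)$, multiply by $p_j$, and sum over $j$.

{\em The upper bound in (ii).} Let $T\ge k_0$ be an integer; this suffices, since $U_T$ is increasing. Follow the basic control until $\sigma$, now the smaller of $T$ and the first alarm time $k\ge k_0$. The proof of \eqref{before} applies with $T$ in place of $k_j$. If $\sigma<T$, start the predictor of the set in Lemma \ref{net}, with $\kappa=\eps$ and equal weights, and feed it to the supervisor. For $a$ and $k_0$ large, $P(\sigma<T)\le\eps$. So in every regime
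$$
J_T(\theta,u)\le(\rho(s_\theta)+3\eps)T+c_2\eps T+c_0\eps J_T(\theta,u)+C,
$$
where $c_2$ depends only on $\K$. Absorb the third term on the right and integrate against $\mu$.
\end{proof}

Theorem \ref{htwo} also covers the classical situation in which only the matrices are unknown. Suppose the initial state is a known vector $x_0$ with $0<|x_0|<1$, that $C=QG$ for a fixed $Q$, and that $(A,B,G)$ has a bounded density carried by $\K^+$. Let $S$ be an independent matrix, uniform on a small ball around the identity, and replace the regime by
$$
\left((SAS^{-1},SB,CS^{-1},GS^{-1}),\,Sx_0\right).
$$
This changes neither the observations nor the cost, nor $\rho$ and $h$. The new systems lie in a compact identifiable class. Given $S$, the new triple $(A,B,G)$ has a uniformly bounded density, and $Sx_0$ has a bounded density, so the new law is regular. Hence both conclusions of the theorem hold for the original law. For this continuous prior, the infinite horizon cost is infinite, and the finite horizon cost is asymptotic to $T\int\rho\,d\mu$.

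\begin{thebibliography}{99}

\bibitem{BMF}
J.H. Braslavsky, R.H. Middleton, and J.S. Freudenberg, \emph{Feedback stabilization over signal-to-noise ratio constrained channels}, IEEE Trans. Automat. Control 52 (2007), pp. 1391--1403.

\bibitem{CL}
N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CIL}
M.G. Crandall, H. Ishii, and P.L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992), pp. 1--67.

\bibitem{DGKF}
J.C. Doyle, K. Glover, P.P. Khargonekar, and B.A. Francis, \emph{State-space solutions to standard $H_2$ and $H_\infty$ control problems}, IEEE Trans. Automat. Control 34 (1989), pp. 831--847.

\bibitem{D}
T.E. Duncan, \emph{On the calculation of mutual information}, SIAM J. Appl. Math. 19 (1970), pp. 215--220.

\bibitem{F}
A.A. Fel'dbaum, \emph{Optimal Control Systems}, Academic Press, 1965.

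\bibitem{FB}
M. Fu and B.R. Barmish, \emph{Adaptive stabilization of linear systems via switching control}, IEEE Trans. Automat. Control 31 (1986), pp. 1097--1103.

\bibitem{G}
R.G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{H87}
O. Hijab, \emph{Stabilization of Control Systems}, Springer, 1987.

\bibitem{H19}
O. Hijab, \emph{The adaptive LQ regulator} (2019), arXiv:1901.04574.

\bibitem{KZZ}
T.T. Kadota, M. Zakai, and J. Ziv, \emph{Mutual information of the white Gaussian channel with and without feedback}, IEEE Trans. Inform. Theory 17 (1971), pp. 368--371.

\bibitem{KS}
I. Karatzas and S.E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KR}
O. Kjellqvist and A. Rantzer, \emph{Output feedback minimax adaptive control} (2024), arXiv:2409.04115.

\bibitem{Li}
M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, \emph{How much sensing information is needed to control an unstable linear system?} (2026), arXiv:2606.31396.

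\bibitem{Liu}
Z. Liu, \emph{Minimax regret rates for adaptive LQG control on fixed parameter sets} (2026), arXiv:2611.01739.

\bibitem{M}
A.S. Morse, \emph{Supervisory control of families of linear set-point controllers, Part 2: Robustness}, IEEE Trans. Automat. Control 42 (1997), pp. 1500--1515.

\bibitem{MHJ}
M. Muehlebach, Z. He, and M.I. Jordan, \emph{The sample complexity of online reinforcement learning: A multi-model perspective} (2025), arXiv:2501.15910.

\bibitem{NE}
G.N. Nair and R.J. Evans, \emph{Stabilizability of stochastic linear systems with finite feedback data rates}, SIAM J. Control Optim. 43 (2004), pp. 413--436.

\bibitem{PPV}
Y. Polyanskiy, H.V. Poor, and S. Verd\'u, \emph{Feedback in the non-asymptotic regime}, IEEE Trans. Inform. Theory 57 (2011), pp. 4903--4925.

\bibitem{R}
A. Rantzer, \emph{Minimax adaptive control for a finite set of linear systems} (2020), arXiv:2011.10814.

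\bibitem{SJ}
H. Sun and A. Jadbabaie, \emph{Online learning for supervisory switching control} (2026), arXiv:2603.14762.

\bibitem{TM}
S. Tatikonda and S. Mitter, \emph{Control under communication constraints}, IEEE Trans. Automat. Control 49 (2004), pp. 1056--1068.

\bibitem{W}
T. Weissman, \emph{The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels}, IEEE Trans. Inform. Theory 56 (2010), pp. 4256--4273.

\end{thebibliography}

\end{document}
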